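# Block Newton Algorithm for ℓ₀-Regularized Optimization without Full Gradients: Nearly Tight Query Bounds in High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Block Newton methods for minimizing $f(x)+\lambda\|x\|_0$ use second derivatives only on the support, but they evaluate all $n$ partial derivatives to choose it. We determine how much of this outside information is needed. Let $f$ be $C^2$ with $L$-Lipschitz gradient, let $f(0)-\inf f\le\Delta$ and $S=\Delta/\lambda\ge1$, and fix $\tau L\in(0,1)$. Work on the selected coordinates is free, and every other exact function value or directional derivative counts as one probe. We give a randomized method that selects $O(S)$ coordinates and finds a $\tau$-stationary point, up to a small tolerance $\zeta$ for the gradient on the support. It uses $\tilde O(S\min\{S,\sqrt{L\Delta}/\zeta\})$ probes, and $\tilde O(S)$ probes if $f$ is convex. The dimension enters only through $\log n$, and the gradient need not be sparse. For large $S$, and $n$ polynomially large in $S$ and in the number of selected coordinates, both bounds are optimal up to logarithms among all randomized algorithms. The same proofs apply to noiseless derivative-free optimization. In polynomially large dimension, reaching $\|\nabla f\|_\infty\le\varepsilon$ for small $\varepsilon$ takes $\tilde\Theta((L\Delta/\varepsilon^2)^{3/2})$ function values in total, and $\tilde\Theta(L\Delta/\varepsilon^2)$ for convex $f$.

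**Keywords:** sparse optimization, block Newton method, global convergence, derivative-free optimization, oracle complexity

## 1 Introduction

Sparse models are used throughout compressed sensing, statistics and machine learning. A standard way to obtain one is to solve

$$\min_{x\in\mathbb R^n}\ \Phi(x):=f(x)+\lambda\|x\|_0, \tag{1.1}$$

where $f$ is smooth and bounded below, $\lambda>0$, and $\|x\|_0$ is the number of nonzero entries of $x$.

First-order methods for (1.1) include iterative hard thresholding [3] and forward-backward splitting [4]. Second-order methods include PDASC [5], SDAR [6] and the subspace Newton method NL0R of Zhou, Pan and Xiu [2]. Ye and Li [1] recently observed that NL0R does not need the Hessian block that couples the working set to its complement. Their method, MBNL0R, uses only the diagonal block.

One object of size $n$ survives this reduction: the gradient outside the working set. All the methods above evaluate it in every iteration. If $f$ is a black box, or only directional derivatives are available, this costs about $n$ evaluations however sparse the solution is. Can this block be dropped too, and how much information from outside the working set is really necessary?

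We answer this question up to logarithmic factors in high dimension. Let $\nabla f$ be $L$-Lipschitz, let $f(0)-\inf f\le\Delta$, and put $S=\Delta/\lambda$. An algorithm may *open* up to $B$ coordinates and work on their span for free. Any other function value or directional derivative is a *probe*. We obtain the following randomized complexities.

| Goal | General $f$ | Convex $f$ |
|---|---|---|
| $\tau$-stationarity with tolerance $\zeta$ on the support (probes) | $\tilde\Theta\big(S\min\{S,\sqrt{L\Delta}/\zeta\}\big)$ | $\tilde\Theta(S)$ |
| $\lVert\nabla f(x)\rVert_\infty\le\varepsilon$ (all function values) | $\tilde\Theta\big((L\Delta/\varepsilon^2)^{3/2}\big)$ | $\tilde\Theta(L\Delta/\varepsilon^2)$ |

In the first row, $\tau L\in(0,1)$ is fixed and $0<\zeta\le c\sqrt{L\lambda}$. The upper bounds hold for every $n$ with $B=O(S)$. The lower bounds hold for large $S$ and $n\ge C(B+1)S^{10}$. In the second row $B=0$, and $L\Delta/\varepsilon^2$ takes the place of $S$ in these conditions. Thus the nonconvex cost grows from $S^{3/2}$ to $S^2$ as the tolerance shrinks, whereas the convex cost stays at $S$. Randomization is essential, since deterministic algorithms need $\Omega(n)$ queries.

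For comparison, random search reaches $\|\nabla f\|\le\varepsilon$ with $O(nL\Delta/\varepsilon^2)$ function values [7]. Logarithmic dependence on $n$ is known for sparse or compressible gradients [8–10], and for mirror descent with two-point estimates when gradients are bounded in the Euclidean norm [11, 12]. Zeroth-order hard thresholding has been analyzed under restricted strong convexity [13]. To our knowledge, matching bounds were not known for either row of the table.

Our algorithm uses three known tools: random-sign sketches [14], estimation of gradient differences as in SPIDER [15], and reuse of estimates at dyadic scales [16]. The exponent $3/2$ in the upper bound comes from the same balance as in SPIDER. The new ingredient is a *merge step*, which gives the convex bound even though Newton steps may be long and indices may leave the support.

The lower bounds are the main contribution. They use a chain of hidden coordinates modelled on [17], an idea from [18] for confining noise to the end of the chain, and a variant of the adaptive sensing bounds in [19, 20]. The $\varepsilon^{-3}$ lower bound of [18] relies on a noisy oracle. Our oracle is exact, so the noise must be built into one fixed smooth function.

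Section 2 gives the preliminaries, and Section 3 presents the method. Section 4 proves global convergence and the upper bounds. Section 5 proves the lower bounds, and Section 6 concludes.

**Notations.** We write $\|\cdot\|$ for the Euclidean or spectral norm, $e_i$ for the $i$th unit vector, and $\triangle$ for symmetric difference. For $T\subseteq\{1,\dots,n\}$, $\overline T$ is its complement, $\nabla_Tf=[\nabla f]_T$ and $\nabla_T^2f=[\nabla^2f]_{T,T}$. Scalar functions act on vectors entrywise. The symbols $\tilde O$ and $\tilde\Theta$ hide logarithmic factors, including $\log n$.

## 2 Preliminaries

We first recall the solution concept used by NL0R and MBNL0R.

**Definition 1.** A point $x$ is *$\tau$-stationary* for (1.1) if $x\in\operatorname{Prox}_{\tau\lambda\|\cdot\|_0}(x-\tau\nabla f(x))$.

**Proposition 1** [2, Lemma 2.1]. *A point $x$ with support $T$ is $\tau$-stationary if and only if the following holds with $\zeta=0$:*

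$$\|\nabla_Tf(x)\|\le\zeta,\qquad |x_i|\ge\sqrt{2\tau\lambda}\ \ (i\in T),\qquad |\nabla_if(x)|\le\sqrt{2\lambda/\tau}\ \ (i\notin T). \tag{2.1}$$

We call $x$ *$(\tau,\zeta)$-stationary* if it satisfies (2.1).

**Definition 2.** The class $\mathcal F(L,\Delta)$ consists of the twice continuously differentiable $f:\mathbb R^n\to\mathbb R$ with $\|\nabla^2f\|\le L$ everywhere and $f(0)-\inf f\le\Delta$.

**Proposition 2** [21, Lemma 1.2.3 and Theorem 2.1.5]. *Let $f\in\mathcal F(L,\Delta)$.*

1. *We have $|f(z)-f(x)-\langle\nabla f(x),z-x\rangle|\le\frac L2\|z-x\|^2$. Consequently $\|\nabla f(x)\|^2\le2L(f(x)-\inf f)$.*
2. *If $f$ is convex, then $\|\nabla f(x)-\nabla f(z)\|^2\le4L\,J(x,z)$, where*
$$J(x,z):=f(x)+f(z)-2f\big(\tfrac{x+z}2\big).$$

MBNL0R selects a working set $T$ by thresholding $x-\tau\nabla f(x)$. For a regularization parameter $\mu>0$, its direction $p$ solves

$$(\nabla_T^2f(x)+\mu I)\,p_T=-\nabla_Tf(x),\qquad p_{\overline T}=-x_{\overline T}. \tag{2.2}$$

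Step (2.2) involves only coordinates that have already been selected. The following model isolates the remaining cost, which is that of selecting them.

**Definition 3.** A *$(B,Q)$-algorithm* knows the problem parameters and makes two kinds of adaptive queries.

- It *opens* at most $B$ coordinates. After each opening it receives the whole restriction of $f$ to the span of the coordinates opened so far.
- It makes at most $Q$ *probes*. A probe $(x,v)\in\mathbb R^n\times\mathbb R^n$ returns the exact values $f(x)$ and $\langle\nabla f(x),v\rangle$.

It then outputs a point of $\mathbb R^n$. Probe points and the output may be dense, and computation is unrestricted.

Our upper bounds use only the function value returned by a probe.

## 3 Sketched Block Newton Method

In Sections 3 and 4 we scale $\Phi$ so that $L=1$, except in the statements of theorems. For $\tau\in(0,1)$ and $S\ge1$, set

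$$\theta=\sqrt{2\lambda},\quad \beta=\frac{(1-\tau)\theta}{16},\quad \eta=2\theta\beta=\frac{(1-\tau)\lambda}4,\quad E=\lfloor\Delta/\eta\rfloor,\quad d=2+\lfloor\log_2E\rfloor .$$

Fix a tolerance $0<\zeta\le\beta$ and a failure probability $\delta\in(0,1/2)$.

The method keeps an estimate of the gradient with entrywise error at most $\beta$. Each new estimate is an older one plus an estimated difference. Small differences are cheap to estimate, so the older iterate is chosen to have a nearby objective value.

**Refit.** We use a map $x\mapsto x'=R(x)$ such that

$$\operatorname{supp}x'\subseteq\operatorname{supp}x,\qquad \|\nabla_{\operatorname{supp}x'}f(x')\|\le\zeta,\qquad f(x)-f(x')\ge\tfrac\zeta2\|x-x'\|. \tag{3.1}$$

One implementation fixes $T=\operatorname{supp}x$ and repeats the following while $\|\nabla_Tf\|>\zeta$. Take the block Newton step (2.2) if it exists and lowers $f$ by at least $\max\{\zeta\|p\|/2,\|\nabla_Tf\|^2/4\}$. Otherwise take the step $-\nabla_Tf$. By Proposition 2, every step lowers $f$ by at least $\zeta^2/4$ and by at least $\zeta/2$ times its length. Hence the loop ends and (3.1) holds. It uses opened coordinates only.

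**Estimator.** Let $u$ be $\nabla f(x)-\nabla f(z)$, or a single gradient, and suppose $\|u\|^2\le V$. Draw $v$ uniformly from $\{\pm1\}^n$ and form the sample $\langle u,v\rangle v$. Here $\langle u,v\rangle$ is approximated by forward differences of $f$ with step $\beta/(2dn)$. Average the samples in groups of size $\lceil16Vd^2/\beta^2\rceil$. The estimate $\operatorname{Est}(u,V)$ is the entrywise median of $\lceil8\ln(n(E+1)/\delta)\rceil$ independent group averages.

The algorithm has a general mode and a convex mode, with

$$V_\ell=\min\{(2^{\ell+2}\eta/\zeta)^2,\ 8\Delta\}\quad\text{(general)},\qquad V_\ell=2^{\ell+4}\lambda\quad\text{(convex)}.$$

**Algorithm 1** (Sketched block Newton algorithm for ℓ₀-regularized optimization)

**S0.** Set $k=0$, $x^0=0$, $c_0=0$ and $\hat g^0=\operatorname{Est}(\nabla f(0),2\Delta)$.

**S1.** Look for an index $i$ and a step $|t|\le2\theta$ with
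$$\hat g_i^kt+\beta|t|+\tfrac12t^2+\lambda\big(\|x^k+te_i\|_0-\|x^k\|_0\big)\le-\eta. \tag{3.2}$$
If there is none, return $x^k$. Otherwise open $i$ and set $x=x^k+te_i$. Abort if $\Phi(x)>\Phi(x^k)-\eta$.

**S2.** Replace $x$ by $R(x)$ and put $c=\lfloor(\Phi(0)-\Phi(x))/\eta\rfloor$. Let $\ell\ge0$ be the position of the highest binary digit in which $c$ and $c_k$ differ. Let $j\le k$ be the smallest index with $\lfloor c_j/2^{\ell+1}\rfloor=\lfloor c/2^{\ell+1}\rfloor$.

**S3.** (Merge, in convex mode only.) If $J(x,x^j)>(2\lambda/\eta)(\Phi(x^j)-\Phi(x))$, replace $x$ by $(x+x^j)/2$ and go to S2.

**S4.** Set $x^{k+1}=x$, $c_{k+1}=c$ and $\hat g^{k+1}=\hat g^j+\operatorname{Est}(\nabla f(x)-\nabla f(x^j),V_\ell)$. Increase $k$ by one and go to S1.

In S4 we call $\ell$ the *level* of $x^{k+1}$ and $x^j$ its *parent*. Step S3 is designed so that a gradient difference too large to estimate cheaply yields further descent instead.

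## 4 Global convergence

Call a move from $z$ to $x$ *admissible* if
$$\Phi(z)-\Phi(x)\ge\eta\,|\operatorname{supp}z\,\triangle\operatorname{supp}x|.$$
A succession of admissible moves is admissible.

**Lemma 4.1** (Descent property). *Until Algorithm 1 stops or aborts, all its moves are admissible. Each coordinate step and each merge lowers $\Phi$ by at least $\eta$. There are at most $E$ such steps in total, and $c_k<c\le E$ in S2.*

*Proof.* We argue by induction over the moves. Coordinate steps are checked in S1. Refits are admissible by (3.1), since $\lambda\ge\eta$.

Consider a merge of $x$ and $z=x^j$, with midpoint $y$. Put $D=\Phi(z)-\Phi(x)$ and $m=|\operatorname{supp}x\,\triangle\operatorname{supp}z|$. Let $m'$ count the indices that lie in both supports and vanish in $y$. At least one coordinate step separates $z$ from $x$, so $D\ge\eta\max\{1,m\}$. Since
$$\|y\|_0=\tfrac12(\|x\|_0+\|z\|_0+m)-m',$$
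the test in S3 and $\lambda\ge4\eta$ give
$$\Phi(x)-\Phi(y)=\frac{J(x,z)-D-\lambda m}2+\lambda m'\ge\Big(\frac\lambda{2\eta}-\frac12\Big)D+\lambda m'\ge\eta(\max\{1,m\}+m').$$
The supports of $x$ and $y$ differ in at most $m+m'$ indices, so the merge has both claimed properties. The last assertions follow from $\Phi(0)-\inf\Phi\le\Delta$. ∎

**Lemma 4.2** (Levels).

1. *Following parents from any iterate reaches $x^0$ in at most $d-1$ steps.*
2. *At most $E/2^\ell$ iterates have level $\ell$.*
3. *In S4 we have $\|\nabla f(x)-\nabla f(x^j)\|^2\le V_\ell$, provided that $f$ is convex when the convex mode is used.*

*Proof.* If the parent index $j$ is positive, its minimality shows that $c_{j-1}$ and $c_j$ differ in a digit above $\ell$. So levels strictly increase along parents. They lie in $\{0,\dots,d-2\}$, which proves the first claim. Each iterate of level $\ell$ increases $\lfloor c_k/2^\ell\rfloor$, which proves the second.

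By the choice of $j$, we have $D:=\Phi(x^j)-\Phi(x)<2^{\ell+1}\eta$. In convex mode the test in S3 has failed, so Proposition 2 gives
$$\|\nabla f(x)-\nabla f(x^j)\|^2\le4J(x,x^j)\le8\lambda D/\eta\le V_\ell.$$

In general mode, every move lowers $\Phi$ by at least $\zeta/2$ times its length. For refits this follows from (3.1), and for coordinate steps from $\eta\ge\beta|t|$. Hence $\|x-x^j\|\le2^{\ell+2}\eta/\zeta$. Moreover $f\le\Phi\le f(0)$ at both points, so both gradients have norm at most $\sqrt{2\Delta}$. The two bounds give the third claim. ∎

**Lemma 4.3** (Accuracy). *With probability at least $1-\delta$, we have $\|\hat g^k-\nabla f(x^k)\|_\infty\le\beta$ for all $k$.*

*Proof.* Condition on the history before a call of $\operatorname{Est}(u,V)$. The $i$th entry of an exact sample has mean $u_i$ and second moment $\|u\|^2\le V$. By Chebyshev's inequality, a group average errs by more than $\beta/(2d)$ with probability at most $1/4$. By Hoeffding's inequality, the median does so with probability at most $\delta/(n(E+1))$.

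By Proposition 2, forward differences change each entry of each sample by at most $\beta/(2d)$. The median changes by no more than that. A union bound over $n$ entries and at most $E+1$ calls shows that, with probability at least $1-\delta$, every call has error at most $\beta/d$. By Lemma 4.2, each $\hat g^k$ is a sum of at most $d$ estimates whose targets telescope to $\nabla f(x^k)$. ∎

**Theorem 3** (Global convergence and probe complexity). *Let $f\in\mathcal F(L,\Delta)$, $S=\Delta/\lambda\ge1$, $\tau L\in(0,1)$ and $0<\zeta\le(1-\tau L)\sqrt{2L\lambda}/16$. With probability at least $1-\delta$, Algorithm 1 returns a $(\tau,\zeta)$-stationary point $x$ with $\Phi(x)\le\Phi(0)$. It opens $O(S)$ coordinates and makes*
$$O\big(\Gamma\log^3(2S)\log(2nS/\delta)\big)$$
*probes. Here $\Gamma=S\min\{S,\sqrt{L\Delta}/\zeta\}$ in general mode, and $\Gamma=S$ for convex $f$ in convex mode. The constants depend only on $\tau L$.*

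*Proof.* Work on the event of Lemma 4.3. The left side of (3.2) then bounds the change of $\Phi$ from above, so the algorithm never aborts. By Lemma 4.1 it returns some $x$ with $\Phi(x)\le\Phi(0)$. With $g=\nabla f(x)$, the failure of (3.2) implies
$$g_it+2\beta|t|+\tfrac12t^2+\lambda(\|x+te_i\|_0-\|x\|_0)>-2\theta\beta\qquad\text{for all } i \text{ and } |t|\le2\theta. \tag{4.1}$$
Taking $t=-\theta\operatorname{sign}(g_i)$ gives
$$\|g\|_\infty\le\theta+4\beta=\theta\big(1+\tfrac{1-\tau}4\big)\le\theta/\sqrt\tau. \tag{4.2}$$

On $T=\operatorname{supp}x$ we have $\|g_T\|\le\zeta\le\beta$ by (3.1). Suppose $0<|x_i|<\sqrt\tau\,\theta$ and take $t=-x_i$. The left side of (4.1) is then at most $3\beta\theta-(1-\tau)\theta^2/2=-5\beta\theta$, a contradiction. This proves (2.1).

At most $E=O(S)$ coordinates are opened, and the tests use $O(E)$ function values. By Lemma 4.2, the number of probes made by the estimator is of order
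$$d^2\log\frac{n(E+1)}\delta\,\Big(S+\sum_{\ell=0}^{d-2}\frac E{2^\ell}\cdot\frac{V_\ell}{\beta^2}\Big).$$
In convex mode each summand is $O(S)$. In general mode, the inequality $\min\{a,b\}\le\min\{\sqrt{ab},b\}$ gives
$$V_\ell/\beta^2=O\big(\min\{4^\ell\theta^2/\zeta^2,\ S\}\big)=O\big(2^\ell\min\{\sqrt\Delta/\zeta,\ S\}\big).$$
So each summand is $O(\Gamma)$ in both modes. ∎

If $f$ attains its minimum on every coordinate subspace, one may take $\zeta=0$ and let $R$ minimize $f$ on the current support. The same proof then yields an exact $\tau$-stationary point, with $\Gamma=S^2$ in general mode and $\Gamma=S$ in convex mode.

**Theorem 4** (Function values only). *Let $f\in\mathcal F(L,\Delta)$ and $S_\varepsilon:=L\Delta/\varepsilon^2\ge1$. With probability at least $1-\delta$, a point with $\|\nabla f(x)\|_\infty\le\varepsilon$ can be found from*
$$O\big(S_\varepsilon^{3/2}\log^3(2S_\varepsilon)\log(2nS_\varepsilon/\delta)\big)$$
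*exact function values and no other queries. For convex $f$, the factor $S_\varepsilon^{3/2}$ can be replaced by $S_\varepsilon$.*

*Proof.* Run Algorithm 1 with $\tau=1/2$, $\lambda=\varepsilon^2/8$, $\zeta=\beta$ and $R(x)=x$, and open no coordinate. Lemmas 4.1–4.3, inequality (4.2) and the probe count use only the first and third conditions in (3.1), which the identity satisfies. Finally, $\theta+4\beta\le\varepsilon$ and $\sqrt\Delta/\zeta=O(\sqrt{S_\varepsilon})$. ∎

## 5 Lower bounds

In this section $C$ and $c$ denote positive constants that may change from line to line. They are absolute unless stated otherwise. We cut algorithms off at their budgets, so that they are defined for every sequence of answers.

### 5.1 One coordinate hidden in noise

For $s\sim N(\mu,\sigma^2I_N)$, write $\mathbb P_\mu$ and $\mathbb E_\mu$ for probability and expectation.

**Lemma 5.1** (Adaptive measurements). *A deterministic adaptive procedure makes at most $m$ linear measurements of $s$ and, in addition, reads at most $B$ of its coordinates. Let $\Pi$ be the orthogonal projector onto the span of all its measurement vectors, including the coordinate vectors.*

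1. *We have $\mathbb E_0\|\Pi s\|^2\le(m+B)\sigma^2$.*
2. *For either sign, and any events $A_1,\dots,A_N$ determined by the answers,*
$$\frac1N\sum_i\mathbb P_{\pm e_i}(A_i)\le\frac1N\sum_i\mathbb P_0(A_i)+\frac1{20}+\frac BN+\frac{100m}{N\sigma^2}.$$

*Proof.* Orthonormalize the measurement vectors as they arrive, discarding dependent ones, and call the results $o_1,o_2,\dots$. Given the past, $\langle o_t,s\rangle$ has law $N(\langle o_t,\mu\rangle,\sigma^2)$. This proves the first claim.

Fix $i$, and interrupt the procedure just before a measurement that would make $\sum_t\langle o_t,e_i\rangle^2$ exceed $\sigma^2/100$. By the chain rule, the laws of the interrupted transcript under $\mathbb P_0$ and $\mathbb P_{\pm e_i}$ have Kullback–Leibler divergence at most $1/200$. By Pinsker's inequality, their total variation distance is at most $1/20$. This transcript determines the event that either the interruption or $A_i$ occurs. Therefore
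$$\mathbb P_{\pm e_i}(A_i)\le\mathbb P_0(A_i)+\mathbb P_0(\Pi_{ii}>\sigma^2/100)+\tfrac1{20}.$$

Let $U$ be the set of coordinates read. Then $\Pi_{ii}=1$ on $U$ and $\operatorname{tr}\Pi\le m+|U|$, so $\sum_{i\notin U}\Pi_{ii}\le m$. Hence at most $B+100m/\sigma^2$ indices have $\Pi_{ii}>\sigma^2/100$. Averaging over $i$ proves the second claim. ∎

### 5.2 The hard function

The nonconvex lower bounds follow from one normalized statement.

**Proposition 5.** *There are absolute constants $C_*,C,c>0$ with the following property. Let*
$$0<\varepsilon\le c,\qquad\varepsilon^2\le\zeta\le\varepsilon,\qquad n\ge C(B+1)\varepsilon^{-20}.$$
*Suppose that, for every $f\in\mathcal F(C_*,C_*)$, a randomized $(B,Q)$-algorithm returns with probability at least $2/3$ a point satisfying*
$$\|\nabla f(x)\|_\infty\le\varepsilon,\qquad|\nabla_jf(x)|\le\zeta\quad(j\in\operatorname{supp}x), \tag{5.1}$$
*and, in the case $B>0$, also*
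$$|x_j|\ge\zeta\quad(j\in\operatorname{supp}x). \tag{5.2}$$
*Then $Q\ge c/(\zeta\varepsilon^2)$.*

Call such points *solutions*. The hard function hides a chain of about $1/\zeta$ coordinates, each of which becomes visible once its predecessor has been moved. It appears together with a fresh dense Gaussian vector, and finding it costs about $\varepsilon^{-2}$ probes. Old noise is switched off as the chain advances, which keeps the initial gap bounded.

**Parameters.** Put $K=\lfloor1/\zeta\rfloor$, $N=\lfloor n/K\rfloor$ and $M=C_0\zeta^{-2}$, where $C_0\ge16$ is fixed in Lemma 5.3. Put $r=\zeta$ if $B=0$, and $r=0$ otherwise. Choose disjoint index blocks $I_1,\dots,I_K$ of size $N$.

Independently for each $k$, draw $i_k$ uniformly from $I_k$. Draw an independent vector $w_k$, supported on $I_k$, with independent $N(0,\sigma^2)$ entries, where $\sigma^2=1/(\varepsilon^2N)$. Put $s_k=e_{i_k}+w_k$.

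Let $\mathcal G$ be the event that $\|w_k\|\le2/\varepsilon$ and $\|w_k\|_\infty\le\zeta/(32\varepsilon)$ for all $k$. Since $N\ge C\varepsilon^{-18}$, Chebyshev's inequality and the Gaussian tail bound give
$$\mathbb P(\mathcal G^c)\le K/N+2KN\exp(-N\zeta^2/2048)\le1/20.$$

**Scalar functions.** Fix a smooth nondecreasing function $\alpha$ that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. It is nonnegative with bounded second derivative, so $(\alpha')^2\le C\alpha$. We use four more functions.

- Let $H(t)=3\zeta^2\log\cosh(t/\zeta)$. Then $0\le H''\le3$, $|H'|\le3\zeta$ and $H(t)\ge\min\{t^2,\zeta|t|\}$. For $|t|\ge\zeta$ we have $\operatorname{sign}(t)H'(t)>2\zeta$.
- Let $\psi$ be odd, with $\psi'(t)=6\zeta(1-\alpha(|t|/2))+2\varepsilon(1-\alpha(|t|/\varepsilon))$. Then $|\psi|\le28\zeta$, $0\le\psi'\le8\varepsilon$ and $|\psi''|\le C$. Also $\psi'(0)=6\zeta+2\varepsilon$, $\psi'\ge6\zeta$ on $[-2,2]$, and $\psi'(t)=0$ for $|t|\ge4$.
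- Let $\nu$ be odd, with $\nu'(t)=1-\alpha(|t|)$. Then $\nu(t)=t$ on $[-1,1]$ and $|\nu(t)|\le\min\{|t|,2\}$.
- If $r=0$, let $p(t)=t^2$. Otherwise let $p(0)=p'(0)=0$ and $p''(t)=2\alpha(|t|/r)$. In both cases $p$ vanishes on $[-r,r]$, $(|t|-2r)_+^2\le p(t)\le t^2$, and $(p')^2\le4p$.

**The function.** Define two cutoffs by
$$P(x)=\sum_jp(x_j),\qquad\chi(x)=1-\alpha(P(x)/M^2),\qquad h(x)=\alpha(\|x\|^2/M^2).$$
The gradients of $\chi$ and $h$ have norm at most $C/M$, and their Hessians have norm at most $C/M^2$. Put $\alpha_0=1$, and for $1\le k\le K$ put
$$u_k=x_{i_k},\qquad\alpha_k=\alpha(u_k),\qquad a_k=\alpha_{k-1}\prod_{l=k}^K(1-\alpha_l),\qquad\nu_k=\nu(\langle w_k,\psi(x)\rangle).$$
The hard function is
$$f(x)=\sum_{j=1}^nH(x_j)-\chi(x)G(x), \tag{5.3}$$
where
$$G=\sum_{k=1}^K\alpha_{k-1}\big(28\zeta+\psi(u_k)\big)+W+4h\sum_{k=1}^K\alpha_k,\qquad W=\sum_{k=1}^Ka_k\nu_k.$$
The first sum in $G$ is the chain, and $W$ is the noise. The last term prevents the noise from creating solutions at dense points of large norm.

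**Lemma 5.2** (Smoothness and gap). *On $\mathcal G$, we have $f\in\mathcal F(C_*,C_*)$ for an absolute constant $C_*\ge58$.*

*Proof.* The map $x\mapsto\langle w_k,\psi(x)\rangle$ has gradient norm at most $16$ and a diagonal Hessian with bounded entries. So $\nu_k$, $\nabla\nu_k$ and $\nabla^2\nu_k$ are bounded by $C$.

View $\alpha_0,\dots,\alpha_K$ as the success probabilities of independent trials. Then $a_k$ is the probability that trial $k-1$ is the last success, so $\sum_ka_k\le1$. For $1\le l\le K$ and $l<m\le K$, put
$$\pi_l=\prod_{j>l}(1-\alpha_j),\qquad\pi_{lm}=\prod_{j>l,\ j\ne m}(1-\alpha_j).$$
Switching the outcome of trial $l$ matters only if all later trials fail. Treating the $\alpha_l$ and $\nu_k$ as independent variables, we get $\partial^2W/\partial\alpha_l^2=0$ and
$$\sum_k\Big|\frac{\partial a_k}{\partial\alpha_l}\Big|\le2\pi_l,\qquad\Big|\frac{\partial W}{\partial\alpha_l}\Big|\le2\max_k|\nu_k|\le4,\qquad\Big|\frac{\partial^2W}{\partial\alpha_l\partial\alpha_m}\Big|\le8\pi_{lm}. \tag{5.4}$$
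Moreover $\sum_l\alpha_l\pi_l\le1$ and $\sum_{l<m}\alpha_l\alpha_m\pi_{lm}\le1$, because both are sums of probabilities of disjoint events.

By the chain rule, $\nabla^2W$ is the sum of four parts:

- $\sum_ka_k\nabla^2\nu_k$, which has norm at most $C$;
- a diagonal matrix with the bounded entries $\alpha''(u_l)\,\partial W/\partial\alpha_l$;
- the matrix with rows $\alpha'(u_l)\sum_k(\partial a_k/\partial\alpha_l)\nabla\nu_k^\top$, together with its transpose;
- the matrix with off-diagonal entries $\alpha'(u_l)\alpha'(u_m)\,\partial^2W/\partial\alpha_l\partial\alpha_m$.

Since $(\alpha')^2\le C\alpha$, the squared Frobenius norms of the last two parts are at most $C\sum_l\alpha_l\pi_l$ and $C\sum_{l<m}\alpha_l\alpha_m\pi_{lm}$. Hence $\|\nabla^2W\|\le C$.

The chain has a tridiagonal Hessian in $u$ with bounded entries, and $\sum_k\alpha_k$ has a diagonal one. Using $M\ge K$, we obtain $|G|\le CK$, $\|\nabla G\|\le C\sqrt K$ and $\|\nabla^2G\|\le C$. It follows that $\|\nabla^2f\|\le C$.

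Finally, $f(0)\le0$ and $\chi G\le58+4Kh$. If $h>0$, then $\|x\|>M$. Subadditivity of $t\mapsto\min\{t,\zeta\sqrt t\}$ then gives $\sum_jH(x_j)\ge\zeta M\ge4K$. Thus $f\ge-58$ everywhere. ∎

Put $c_1=1/(4\sup\alpha')$. Call $x$ *quiet* if $\|x\|^2\ge2M^2$ or $\max_k|\nu_k(x)|\le c_1\zeta$.

**Lemma 5.3** (No early solutions). *On $\mathcal G$, a quiet point with $P(x)>M^2$ or $u_K\le1$ is not a solution.*

*Proof.* In any partial derivative of $f$, the terms that come from differentiating $\chi$, $h$ or the $\nu_k$ have total size at most
$$8\varepsilon\max_k\|w_k\|_\infty+CK/M\le\zeta/2, \tag{5.5}$$
once $C_0$ is large enough.

*Case 1: $P(x)>M^2$.* Since $16K<M^2$, there is an index $j$ of one of two kinds. Either $j=i_k$ for some $k$ and $|x_j|\ge4$, or $j$ is none of the $i_k$ and $|x_j|>r$. For such $j$, the only terms of $\nabla_jf$ besides $H'(x_j)$ are those in (5.5).

Suppose $x$ is a solution. Then $|x_j|\ge\zeta$, by the choice of $r$ if $B=0$ and by (5.2) if $B>0$. Hence $|\nabla_jf(x)|>\zeta$, contrary to (5.1).

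*Case 2: $P(x)\le M^2$ and $u_K\le1$.* Here $\chi=1$ and $\nabla\chi=0$. Let $k$ be the first index with $u_k<2$, so that $\alpha_{k-1}=1$. Since $28\zeta+\psi\ge0$, we have
$$\nabla_{i_k}f(x)\le H'(u_k)-\psi'(u_k)-\alpha'(u_k)\Big(\frac{\partial W}{\partial\alpha_k}+4h\Big)+\frac\zeta2.$$
If $\|x\|^2\ge2M^2$, then $h=1$ and the bracket is nonnegative by (5.4). Otherwise the bracket is at least $-2c_1\zeta$, because $x$ is quiet. In both situations
$$\nabla_{i_k}f(x)\le H'(u_k)-\psi'(u_k)+\zeta.$$
The right side is less than $-\varepsilon$ if $u_k=0$. It is at most $-2\zeta$ if $|u_k|\le2$, and less than $-\zeta$ if $u_k<-2$. So (5.1) fails. ∎

### 5.3 Proof of Proposition 5

Put $q=\lfloor c_2\varepsilon^{-2}\rfloor$, with a small absolute constant $c_2$ chosen in Step 3. We assume $Q+1\le qK/4$ and derive a contradiction. This suffices, since $qK\ge c/(\zeta\varepsilon^2)$ and $q\ge8$ for small $\varepsilon$.

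We have $KM^2/\zeta^2\le C_0^2\varepsilon^{-14}$, $q+Q\le2\varepsilon^{-4}$ and $N\ge n\varepsilon^2/2$. By taking the constant in the bound on $n$ large, we can therefore make
$$\rho:=\frac{KM^2(q+Q+B)}{N\zeta^2}$$
smaller than any prescribed absolute constant.

Fix the random seed of the algorithm. We show that the probability that $\mathcal G$ holds and the output is a solution is less than $1/2$. On average over the seed, the hypothesis and Lemma 5.2 make this probability at least $\frac23\cdot\frac{19}{20}>\frac12$.

**Step 1: the output is quiet.** Condition on all the randomness except $w_k$. The answer to a probe $(x,v)$ depends on $w_k$ only through $\langle w_k,\psi(x)\rangle$ and $\langle w_k,\psi'(x)\circ v\rangle$, where $\circ$ is the entrywise product. Openings depend only on the opened entries of $w_k$.

Add one last measurement along $\psi(x)$ at the output $x$. If $\|x\|^2<2M^2$, then $|\nu_k(x)|\le8\sqrt2\,\varepsilon M\|\Pi w_k\|$. By Lemma 5.1(1), Markov's inequality and a union bound over $k$, the output fails to be quiet with probability at most $C\rho\le1/20$.

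**Step 2: a simulation in stages.** Treat the output as a final probe. Define the *footprint* of a query as follows.

- For an opening, it is the set of all opened coordinates, including the new one.
- For a probe with $P(x)<2M^2$, it is $\{j:x_j>1\}$. This set has at most $8M^2$ elements.
- For any other probe, it is empty.

In any run, the union of the footprints has size at most $Z:=B+8M^2(Q+1)\le C\rho N$.

Obtain $f_k$ from (5.3) by setting $\alpha_l=0$ for all $l\ge k$, and then replacing $\psi(u_k)+\nu_k$ by $\nu(\langle s_k,\psi(x)\rangle)$. The replacement makes sense because both terms now have the coefficient $\alpha_{k-1}$. The function $f_k$ depends only on $s_k$ and on $(i_l,w_l)_{l<k}$.

Call a probe *$k$-saturating* if $P(x)<2M^2$ and $|\langle s_k,\psi(x)\rangle|>1/2$. Suppose a query is not $k$-saturating and its footprint contains none of $i_k,\dots,i_K$. Then $f$ and $f_k$ give the same answer, for the following reasons.

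- For an opening, $u_l=0$ on the opened subspace for all $l\ge k$. There $\langle s_k,\psi(x)\rangle=\langle w_k,\psi(x)\rangle$.
- For a probe with $P(x)\ge2M^2$, both $\chi$ and $\nabla\chi$ vanish.
- For any other probe, $\alpha_l$ and its gradient vanish for $l\ge k$. Since $28\zeta<1/2$, both $\langle s_k,\psi(x)\rangle$ and $\langle w_k,\psi(x)\rangle$ lie in $(-1,1)$, where $\nu$ is the identity.

Now simulate the algorithm in stages $k=1,\dots,K$. A query arriving in stage $k$ is handled by the first applicable rule below.

1. If $q$ probes have been answered in this stage, the stage ends *normally*.
2. If the footprint contains $i_k$ or the query is $k$-saturating, the stage ends *early*.
3. Otherwise the query is answered using $f_k$.

When a stage ends, the pending query passes to the next stage. The simulation stops when the final probe is answered or stage $K$ ends. Everything before stage $l$ is independent of $(i_l,w_l)$.

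Say that a *skip* occurs if a query answered in some stage $k$ has $i_l$ in its footprint for some $l>k$. By this independence and the disjointness of the blocks, a skip has probability at most $Z/N\le1/20$. Without a skip, every simulated answer is the true one.

**Step 3: a stage rarely ends early.** Condition on $(i_l,w_l)_{l<k}$, and suppose stage $k$ is reached. Consider the version of this stage that omits the test for $i_k$ in rule 2. It is a deterministic procedure on $s_k$, with at most $2q$ linear measurements and $B$ coordinate reads.

For $i\in I_k$, let $A_i$ be the event that this procedure meets a $k$-saturating probe or a footprint containing $i$. If the original stage ends early, then $A_{i_k}$ occurs.

For a probe with $P(x)<2M^2$, we have $\|\psi(x)_{I_k}\|\le8\varepsilon(2r\sqrt N+\sqrt2M)$. By Lemma 5.1(1) and Markov's inequality, saturation has $\mathbb P_0$-probability at most
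$$C(q+B)(r^2+M^2/N)\le Cq\varepsilon^2+C\rho.$$
Here we used $rB=0$ and $r\le\varepsilon$. Footprints contribute at most $Z/N$ to the average of $\mathbb P_0(A_i)$. Lemma 5.1(2) now bounds the probability of an early end by
$$\tfrac1{20}+Cq\varepsilon^2+C\rho\le\tfrac14,$$
for small enough $c_2$ and $\rho$.

**Step 4: conclusion.** At most $(Q+1)/q\le K/4$ stages end normally. If stage $K$ ends, then at least $3K/4$ stages have ended early. The expected number of early ends is at most $K/4$, so this has probability at most $1/3$.

Suppose stage $K$ does not end and there is no skip. Then the simulated run is the true run, and the footprint of its output does not contain $i_K$. Thus $P(x)\ge2M^2$ or $u_K\le1$. If in addition $\mathcal G$ holds and $x$ is quiet, then $x$ is not a solution, by Lemma 5.3. The probability under study is therefore at most $\frac13+\frac1{20}+\frac1{20}<\frac12$. ∎

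### 5.4 The main lower bounds

**Theorem 6** (Optimality for ℓ₀-regularized optimization). *Fix $\tau L\in(0,1)$. There are $C,c>0$, depending only on $\tau L$, with the following property. Let*
$$S=\Delta/\lambda\ge C,\qquad0\le\zeta\le c\sqrt{L\lambda},\qquad n\ge C(B+1)S^{10}.$$
*Suppose a randomized $(B,Q)$-algorithm finds a $(\tau,\zeta)$-stationary point with probability at least $2/3$ for every $f\in\mathcal F(L,\Delta)$. Then*
$$Q\ge cS\min\{S,\sqrt{L\Delta}/\zeta\},$$
*where the minimum equals $S$ for $\zeta=0$. If success is required only for the convex quadratics in $\mathcal F(L,\Delta)$, then $Q\ge cS$.*

*Proof.* For $f\in\mathcal F(C_*,C_*)$, the function
$$\tilde f(x)=(\Delta/C_*)\,f\big(\sqrt{L/\Delta}\;x\big)$$
lies in $\mathcal F(L,\Delta)$. Its gradients are those of $f$ multiplied by $\gamma=\sqrt{L\Delta}/C_*$. Put
$$\varepsilon'=\frac{\sqrt{2\lambda/\tau}}\gamma=C_*\sqrt{\frac2{\tau LS}},\qquad\zeta'=\max\{\zeta/\gamma,\ \varepsilon'^2\}.$$
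The hypotheses give $\zeta'\le\sqrt{2\tau L/S}\le\varepsilon'$. After rescaling, the nonzero entries of a $(\tau,\zeta)$-stationary point of $\tilde f$ have size at least $\sqrt{2\tau L/S}$. The rescaled point therefore satisfies (5.1) and (5.2) for $f$, with parameters $\varepsilon'$ and $\zeta'$. Proposition 5 gives the first bound.

For the convex bound, take
$$f(x)=\tfrac12\|x\|^2-2\varepsilon'\langle s,x\rangle,\qquad s=\pm e_i+w,$$
where the sign and $i$ are uniform and $w\sim N(0,I_n/(\varepsilon'^2n))$. With probability at least $19/20$, we have $\|w\|\le2/\varepsilon'$ and $|w_i|<1/2$. On this event $f\in\mathcal F(1,18)$, and $\|\nabla f(x)\|_\infty\le\varepsilon'$ forces $x_i$ to have the chosen sign.

Each probe is determined by two linear measurements of $s$. Fix the seed and apply Lemma 5.1(2), for each sign, to the events $\{\pm x_i>0\}$. These two events are disjoint, so averaging gives
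$$\frac23\cdot\frac{19}{20}\le\frac12+\frac1{20}+\frac Bn+200Q\varepsilon'^2.$$
Since $B/n\le1/20$, we obtain $Q\ge c/\varepsilon'^2\ge cS$. ∎

**Theorem 7** (Optimality for derivative-free optimization). *Let $S_\varepsilon=L\Delta/\varepsilon^2\ge C$ and $n\ge CS_\varepsilon^{10}$. Suppose a randomized $(0,Q)$-algorithm finds a point with $\|\nabla f(x)\|_\infty\le\varepsilon$ with probability at least $2/3$ for every $f\in\mathcal F(L,\Delta)$. Then $Q\ge cS_\varepsilon^{3/2}$. If success is required only for the convex quadratics in this class, then $Q\ge cS_\varepsilon$.*

*Proof.* Use the same rescaling, with $\varepsilon'=\zeta'=\varepsilon/\gamma$. Since $B=0$, a solution in Proposition 5 is exactly a point with $\|\nabla f(x)\|_\infty\le\varepsilon'$. This gives the first bound. The convex argument above used only this inequality, so it gives the second. ∎

**Proposition 8** (Deterministic algorithms). *If $2Q+B\le n/2$, then every deterministic $(B,Q)$-algorithm returns a point with $\|\nabla f(x)\|_\infty\ge\sqrt{L\Delta}$ for some convex quadratic $f\in\mathcal F(L,\Delta)$.*

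*Proof.* Run the algorithm on $\frac L2\|x\|^2$. Let $\Pi$ project onto the orthogonal complement of its probe points, probe directions and opened coordinates. Then $\operatorname{tr}\Pi\ge n/2$, so $\|\Pi e_i\|^2\ge1/2$ for some $i$.

Put $s=\sqrt{2L\Delta}\,\Pi e_i/\|\Pi e_i\|$. Both functions $\frac L2\|x\|^2\pm\langle s,x\rangle$ lie in $\mathcal F(L,\Delta)$ and produce the same answers, hence the same output. For one of them, $|\nabla_if(x)|\ge s_i\ge\sqrt{L\Delta}$. ∎

## 6 Conclusion

The gradient outside the working set, like the off-diagonal Hessian block, can be removed from a block Newton method for (1.1). For $f$ with Lipschitz gradient, fixed $\tau L<1$, small tolerance and polynomially large dimension, the information needed in its place is $\tilde\Theta(S\min\{S,\sqrt{L\Delta}/\zeta\})$ probes in general and $\tilde\Theta(S)$ under convexity. In the same high-dimensional regime, making the gradient small in the maximum norm takes $\tilde\Theta(\varepsilon^{-3})$ exact function values in general and $\tilde\Theta(\varepsilon^{-2})$ under convexity, for fixed $L$ and $\Delta$.

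These results concern information, not running time. Each probe involves order $n$ arithmetic, so they give no saving when a full gradient costs no more than a function value. We have not tested the method numerically. The logarithmic gaps, and the complexity in dimensions below the range of our lower bounds, remain open.
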